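# Geometric Convergence, and Its Limits, in Low-Complexity Linear-Programming Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vontobel and Koetter proposed a coordinate-ascent algorithm for a softened dual of the linear program (LP) that decodes a low-density parity-check code. They showed that it converges if all checks have weight at least three. Under the same assumption, and for bounded row weights, column weights and log-likelihood ratios at a fixed temperature, we bound the optimal dual variables independently of the block length $n$. It follows that the algorithm with clipped messages converges geometrically at a rate independent of $n$, and reaches accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ sweeps. Without clipping, $O(n+\log(1/\varepsilon))$ sweeps suffice. The rate is doubly exponentially small in the ratio of the largest log-likelihood ratio to the temperature. We show that no local algorithm avoids this in the worst case, and we determine the inner exponent exactly. Finally, we disprove their conjecture on the zero-temperature algorithm. For a particular code and cyclic order, it gets stuck with positive probability on an open set of inputs for which LP decoding succeeds.

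## 1 Introduction

LP decoding [2] admits strong performance guarantees, and it is natural to ask for solvers that are as cheap as message passing. To this end, Vontobel and Koetter [1] replaced the minima in the dual LP by soft-minima with inverse temperature $\kappa$ and maximized over one edge variable at a time. Their main result [1, Lemma 4] is that cyclic updates converge to the softened optimum if every row of the parity-check matrix has weight at least 3. No rate is given. They also conjectured that a randomized version for $\kappa=\infty$ cannot get stuck at a suboptimal point [1, Conjecture 6].

The closest later work is by Burshtein [3]. With a different schedule, he obtained a complexity that is linear in $n$ for a fixed error per bit, and polynomial in the inverse of this error. Polynomial dependence on the accuracy also appears for the alternating direction method [4] and for related smoothed coordinate methods [5, 6, 7]. Geometric convergence follows from the general theory of Luo and Tseng [8], but with constants that depend on the instance. It can also be enforced by adding a quadratic term [9], which changes the optimum.

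For matrix scaling with a positive kernel, geometric rates independent of the dimension are known [10, 11]. We follow the strategy used in [11], which is to bound the dual variables and then use strong convexity. The obstacle is that parity checks are hard constraints. Dual variables can accumulate along the Tanner graph, and at $\kappa=\infty$ they can grow like a power of $n$ [12]. Our main observation is that, at positive temperature, checks of weight at least 3 stop this accumulation.

Let the row weights lie between $d\ge3$ and $D$, and let the column weights be at most $q+1$, where $q\ge2$. Let $\Lambda$ be an upper bound on $\kappa|\lambda_i|$, where the $\lambda_i$ are the log-likelihood ratios. Put
$$g\triangleq\log(d-1),\qquad \gamma\triangleq\frac{\log q}{2g},\qquad \Delta\triangleq D+q .$$
With $d,D,q$ fixed, we prove the following.

- The optimal dual variables, scaled by $\kappa$, are $O(e^{\gamma\Lambda})$ in magnitude, for every $n$.
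- With clipping, each sweep divides the distance to the optimal value by at least $1+\rho$, where $\rho=\exp(-O(e^{\gamma\Lambda}))$. A variant covers the Gaussian channel.
- In the worst case, both bounds are optimal up to the constants hidden in $O(\cdot)$, the second among all local algorithms.
- Conjecture 6 of [1] is false.

The convergence results concern the softened problem at a fixed $\kappa$. To approximate the unsoftened LP, $\kappa$ must grow, and then the polynomial bounds cited above are the better ones.

Sec. 2 recalls the softened dual, and Sec. 3 bounds its solution. Sec. 4 gives the convergence rates and Sec. 5 the matching lower bound. Sec. 6 treats zero temperature, and Sec. 7 concludes. All proofs are in the appendix.

We use the notation of [1]. The matrix $\mathbf H$ has $m$ rows and $n$ columns, none of them zero. The bits of check $j$ form the set $\mathcal I_j$, and the checks of bit $i$ form $\mathcal J_i$. The edge set of the Tanner graph is $\mathcal E$, and $\mathcal B_j$ is the set of even-weight words on $\mathcal I_j$. Distances are measured in the Tanner graph. Two edges are *adjacent* if they share a node, so each edge is adjacent to fewer than $\Delta$ others. We write $y_+=\max(y,0)$.

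## 2 The Softened Dual Linear Program

Let $u'_{i,j}$ be the edge variables of the problem **SDLPD2** of [1], and put $\tau_{i,j}\triangleq\kappa u'_{i,j}$. Define
$$L_i\triangleq\kappa\lambda_i-\sum_{j\in\mathcal J_i}\tau_{i,j},\qquad x_i\triangleq\frac1{1+e^{L_i}} .$$
Let $P_j$ be the probability mass function (pmf) on $\mathcal B_j$ proportional to $e^{-\langle\boldsymbol\tau_j,\mathbf b\rangle}$, where $\boldsymbol\tau_j=(\tau_{i,j})_{i\in\mathcal I_j}$. After eliminating the remaining variables and multiplying the objective by $-\kappa$, the problem reads as follows.

> **SDLPD2:** minimize, over $\boldsymbol\tau\in\mathbb R^{\mathcal E}$,
> $$F(\boldsymbol\tau)\triangleq\sum_i\log\big(1+e^{-L_i}\big)+\sum_j\log\sum_{\mathbf b\in\mathcal B_j}e^{-\langle\boldsymbol\tau_j,\mathbf b\rangle}.$$

We have $\partial F/\partial\tau_{i,j}=x_i-P_j(b_i=1)$. This derivative vanishes exactly when
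$$L_i=\tau_{i,j}+M_{i,j},\qquad\text{where}\quad \tanh\frac{M_{i,j}}2\triangleq\prod_{i'\in\mathcal I_j\setminus\{i\}}\tanh\frac{\tau_{i',j}}2 .\tag{1}$$

**Lemma 1.** On the box $[-R,R]^{\mathcal E}$, the function $F$ is strongly convex with modulus
$$\sigma(R)\triangleq\frac{3e^{-2R}}{4D}.$$
It has a unique minimizer $\boldsymbol\tau^*$ on $\mathbb R^{\mathcal E}$. The gap $G(\boldsymbol\tau)\triangleq F(\boldsymbol\tau)-F(\boldsymbol\tau^*)$ satisfies $G(\mathbf 0)\le\kappa\|\boldsymbol\lambda\|_1/2$.

*Proof:* See Sec. A.1. □

We write $\mathbf x^*$ for the vector $(x_i)$ at $\boldsymbol\tau^*$.

## 3 The Size of the Optimal Dual Variables

**Theorem 2.** For every block length,
$$\|\boldsymbol\tau^*\|_\infty\le R_0\triangleq\Lambda+q^2+8g\,e^{\gamma(\Lambda+2)} .\tag{2}$$
Moreover, with $Y_j\triangleq\sum_i\big(\kappa|\lambda_i|+2-g\operatorname{dist}(i,j)\big)_+$,
$$\|\boldsymbol\tau^*\|_\infty\le g+q^2+(q+1)\max_jY_j .\tag{3}$$

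*Proof:* See Sec. A.2. □

The proof views the dual variables as a flow, as is done for dual witnesses in [12, 13]. The new ingredient is that $|L_i|$ increases by about $g$ each time the flow is traced back through a check. Once $2|L_i|$ exceeds $\Lambda$, a bit absorbs flow instead of supplying it. So only about $\Lambda/(2g)$ generations can contribute.

## 4 Convergence of the Decoding Algorithm

The update of [1, Lemma 3] minimizes $F$ over one variable:
$$\tau_{i,j}\leftarrow\tau_{i,j}+\tfrac12\big(L_i-\tau_{i,j}-M_{i,j}\big).\tag{4}$$
*Clipping at level $R$* means that the result is then projected onto $[-R,R]$. A *sweep* updates every edge exactly once. In this section the order is arbitrary and may change from sweep to sweep. A sweep takes $O(n)$ real operations, counting exponentials and logarithms as one each.

**Theorem 3.** Start at $\boldsymbol\tau=\mathbf 0$. Let $\boldsymbol\tau^k$ be the iterate after $k$ sweeps, and let $G_k\triangleq G(\boldsymbol\tau^k)$.

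(a) With clipping at any level $R\ge\|\boldsymbol\tau^*\|_\infty$, for example $R=R_0$,
$$G_k\le(1+\rho)^{-k}G_0,\qquad \rho\triangleq\Big(\frac{3e^{-2R}}{D\Delta}\Big)^2,\qquad \|\boldsymbol\tau^k-\boldsymbol\tau^*\|_2^2\le\frac{2G_k}{\sigma(R)} .$$

(b) Without clipping, and with $\sigma_1\triangleq\sigma(R_0+1)$,
$$G_k-G_{k+1}\ge\Delta^{-2}\min\big(2\sigma_1G_{k+1},\ \sigma_1^2\big).$$

*Proof:* See Sec. A.3. □

Fix $d,D,q,\Lambda$, and recall that $G_0\le n\Lambda/2$. With clipping at $R_0$, we reach $G_k\le\varepsilon n$ after $O(\log(1/\varepsilon))$ sweeps and $G_k\le\varepsilon$ after $O(\log(n/\varepsilon))$ sweeps. The latter number also suffices for every $x_i$ to be within $\varepsilon$ of $x_i^*$.

Without clipping, each sweep either lowers $G$ by a constant or divides it by a constant larger than 1. Hence the unmodified algorithm of [1] reaches $G_k\le\varepsilon$ after $O(n+\log(1/\varepsilon))$ sweeps. We do not know whether the term $n$ is needed.

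The bound (3) allows unbounded log-likelihood ratios.

**Corollary 4.** Fix $d,D,q,\kappa$, constants $\eta,A>0$, and the noise variance of a binary-input additive white Gaussian noise channel. Clip at $R=(\eta/5)\log n$. For all large $n$, every code with these weight bounds, and every transmitted codeword, the following holds with probability at least $1-n^{-A}$. For each $\varepsilon\le1/2$, the gap is at most $\varepsilon$ after $O(n^\eta\log(1/\varepsilon))$ sweeps.

*Proof:* See Sec. A.4. □

## 5 A Comment on the Dependence on the Temperature

The rate in Theorem 3(a) with $R=R_0$ is doubly exponentially small in $\Lambda$. This reflects a property of the softened problem itself.

**Theorem 5.** Fix $d\ge3$, $q\ge2$ and $\kappa>0$. There are $c,\Lambda_0>0$, depending only on $d$ and $q$, such that for every $\Lambda\ge\Lambda_0$ there is a $\delta_0>0$ with the following property.

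For every integer $r\ge1$ there is a matrix with row weights $d$, column weights at most $q+1$, and $n\le r/\delta_0$. For this matrix there are a bit $i$ and vectors $\boldsymbol\lambda,\tilde{\boldsymbol\lambda}$, with entries at most $\Lambda/\kappa$ in magnitude, that agree within distance $r$ of $i$ and satisfy
$$\|\boldsymbol\tau^*(\boldsymbol\lambda)\|_\infty\ge c\,e^{\gamma\Lambda},\qquad |x_i^*(\boldsymbol\lambda)-x_i^*(\tilde{\boldsymbol\lambda})|\ge\delta_0\exp\big(-r\,e^{-c\,e^{\gamma\Lambda}}\big).$$

*Proof:* See Sec. A.5. □

Call an algorithm *local* if its estimate of $x_i^*$ after $r$ rounds depends only on $\mathbf H$ and on the log-likelihood ratios within distance $r$ of $i$. Suppose that it guarantees an error of at most $Cn^Ae^{-\rho' r}$, where $C$ and $A$ may depend on $d,q,\Lambda$. Letting $r\to\infty$ in Theorem 5 gives $\rho'\le\exp(-c\,e^{\gamma\Lambda})$.

The clipped algorithm can be made local. Color the edges with at most $\Delta$ colors so that adjacent edges differ, and update one color at a time. A sweep then takes $O(\Delta)$ rounds. So the best worst-case rate of a local algorithm is
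$$\exp\big(-\Theta(e^{\gamma\Lambda})\big)\qquad(\Lambda\to\infty).$$

The assumption $d\ge3$ cannot be dropped. For the repetition code with checks $x_i+x_{i+1}=0$, every $x_i^*$ equals $1/\big(1+\exp(\kappa\sum_l\lambda_l/(2n-1))\big)$. Changing $\lambda_n$ from 0 to 1 at $\boldsymbol\lambda=\mathbf 0$ therefore moves $x_1^*$ by $\Theta(1/n)$, which rules out every positive $\rho'$.

## 6 The Algorithm at Zero Temperature

For $\kappa=\infty$ the problem is the dual LP.

> **DLPD2:** maximize, over $\mathbf u'\in\mathbb R^{\mathcal E}$,
> $$\sum_i\min\Big(0,\ \lambda_i-\sum_{j\in\mathcal J_i}u'_{i,j}\Big)+\sum_j\min_{\mathbf b\in\mathcal B_j}\sum_{i\in\mathcal I_j}u'_{i,j}b_i .$$

By [1, Lemma 5], the maximizers over a single variable form an interval. We read "chosen randomly" in [1, Conjecture 6] as a uniform choice in this interval:
$$u'_{i,j}\leftarrow\theta\Big(\lambda_i-\sum_{j'\ne j}u'_{i,j'}\Big)-(1-\theta)\Big(\prod_{i'\ne i}\operatorname{sgn}u'_{i',j}\Big)\min_{i'\ne i}|u'_{i',j}| .\tag{5}$$
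Here $\theta$ is uniform on $[0,1]$ and drawn afresh for each update. The decision rule of [1] declares bit $i$ to be 1 if $\lambda_i-\sum_ju'_{i,j}<0$.

For general graphical models, it is well known that methods of this kind have suboptimal fixed points [14, 15]. The conjecture is that the structure of the decoding LP prevents the randomized algorithm from getting stuck. To refute it, we exhibit a trap that is reached from the zero vector and survives both the random choices and perturbations of $\boldsymbol\lambda$.

**Theorem 6.** There are a parity-check matrix with row weights 3 and 4, a cyclic order of its edges, a non-empty open set $U\subset\mathbb R^n$, and $p_0>0$ such that the following hold for every $\boldsymbol\lambda\in U$.

(a) The all-zeros codeword is the unique solution of the decoding LP. In particular, the optimal value of **DLPD2** is 0.

(b) With probability at least $p_0$, the algorithm (5) started at $\mathbf u'=\mathbf 0$ never attains a value above $-1/8$, and after every sweep it declares one fixed bit to be 1.

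*Proof:* See Sec. A.6. □

Since $U$ is open, it has positive probability on the Gaussian channel at every signal-to-noise ratio. Some column weights in the example are large constants, which we have not tried to reduce.

## 7 Conclusions

Row weight at least 3 does more than make the softened algorithm converge. For bounded weights and bounded $\Lambda$, it keeps the optimal messages bounded, and with clipping it gives a geometric rate that does not depend on the block length. This rate is optimal in the sense of Sec. 5. At zero temperature, even convergence to the optimum fails. It remains open whether clipping is needed for the uniform rate, and how often the zero-temperature algorithm gets stuck on random regular codes.

## Appendix

### A.1 Proof of Lemma 1

The Hessian of $F$ is a positive semidefinite matrix plus the block-diagonal matrix of the covariances of the $P_j$.

Fix $j$ and condition on all bits outside a triple $T\subseteq\mathcal I_j$. Four words remain, any two of which differ in two positions. So each has conditional probability at least $e^{-2R}/4$. Under the uniform pmf on these four words, the three bits are unbiased and pairwise independent. Hence
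$$\operatorname{Var}_{P_j}\langle\mathbf v,\mathbf b\rangle\ge\tfrac14e^{-2R}\sum_{i\in T}v_i^2 .$$
Averaging over $T$ gives the modulus $\sigma(R)$.

Next, $\log(1+e^{-L})\ge\log2-L/2$ yields
$$F(\boldsymbol\tau)\ge n\log2-\frac\kappa2\sum_i\lambda_i+\sum_j\log\sum_{\mathbf b\in\mathcal B_j}e^{\langle\boldsymbol\tau_j,\frac12\mathbf 1-\mathbf b\rangle}.$$
The uniform pmf on $\mathcal B_j$ has mean $\frac12\mathbf 1$ and a nonsingular covariance. So the $j$-th term of the last sum is at least $\log|\mathcal B_j|$, and it tends to infinity with $\|\boldsymbol\tau_j\|$. Thus a minimizer exists, and it is unique by strict convexity. The same inequality gives $G(\mathbf 0)\le\sum_i\log\cosh(\kappa\lambda_i/2)\le\kappa\|\boldsymbol\lambda\|_1/2$.

### A.2 Proof of Theorem 2

Let $\boldsymbol\tau=\boldsymbol\tau^*$, so that (1) holds on every edge. Choose signs $s_i$ with $s_iL_i=\ell_i\triangleq|L_i|$, and put $w_{i,j}\triangleq s_i\tau_{i,j}$. By the definition of $L_i$,
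$$\ell_i+\sum_{j\in\mathcal J_i}w_{i,j}\le\kappa|\lambda_i| .\tag{6}$$

*One check.* If $w_{i,j}<0$, call $i$ a *head* of $j$ and put $t_j\triangleq-w_{i,j}$. By (1), $s_iM_{i,j}=\ell_i+t_j>0$. Therefore the product of the signs of all entries of $\boldsymbol\tau_j$ is $-1$, and $|\tau_{i',j}|>\ell_i+t_j$ for every other bit $i'$ of $j$.

For such $i'$, the number $M_{i',j}$ has the sign opposite to that of $\tau_{i',j}$, and $|M_{i',j}|\le t_j$. Applying (1) at $i'$ gives
$$w_{i',j}=|\tau_{i',j}|>t_j,\qquad \ell_{i'}\ge w_{i',j}-t_j .$$
In particular, a check has at most one head.

Choose $i'$ with $|\tau_{i',j}|$ largest, and call it the *successor* of $j$. Put $y=e^{-(\ell_i+t_j)}$. From $\tanh\frac{\ell_i+t_j}2\le\big(\tanh\frac{w_{i',j}}2\big)^{d-1}$ and $-\log\tanh(z/2)=2\operatorname{artanh}e^{-z}$, we get
$$(d-1)e^{-w_{i',j}}\le\operatorname{artanh}y\le\frac y{1-y^2}.$$
Hence
$$\ell_{i'}\ge w_{i',j}-t_j\ge\ell_i+g+\log\big(1-e^{-2(\ell_i+t_j)}\big).\tag{7}$$
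Call a check with head $i$ *heavy* if $\ell_i+t_j\ge1$. For a heavy check, (7) gives $\ell_{i'}\ge\ell_i+\frac12$, because $g\ge\log2$.

*Chains.* Fix a heavy check $j_1$. A *chain* is a sequence $j_1,i_1,\dots,j_k,i_k$ of heavy checks and bits in which $i_l$ is the successor of $j_l$ and, for $l<k$, the head of $j_{l+1}$.

Along a chain, $\ell_{i_l}\ge l/2$. So the logarithms in (7) have total magnitude at most $\sum_{l\ge1}2e^{-\max(2,\,l-1)}<1$. It follows that
$$\ell_{i_k}\ge w_{i_k,j_k}-t_{j_k}\ge kg-1 .\tag{8}$$

Let $J$ and $S$ be the sets of checks and bits that occur in chains. For $i\in S$, let $k(i)$ be the least $k$ with $i=i_k$ in some chain. Every bit in $S$ has an edge with $w>0$, so it is the head of at most $q$ checks. Thus at most $q^{k-1}$ bits have $k(i)=k$. Also, $\operatorname{dist}(i,j_1)\le2k(i)-1$.

A bit $i\in S$ can be the head of a non-heavy check only if $\ell_i<1$, which forces $k(i)=1$. These checks have $t_j<1$. Now use (6). Apply (8) to a shortest chain ending at $i$, and use $w_{i,j}\ge t_j$ for the other checks with successor $i$. This gives
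$$\kappa|\lambda_i|\ge2\big(k(i)g-1\big)+\sum_{\substack{j\in J\\ \text{successor }i}}t_j-\sum_{\substack{j\in J\\ \text{head }i}}t_j-q\,[k(i)=1],$$
where the bracket is 1 if $k(i)=1$ and 0 otherwise.

Sum over $i\in S$. Every check in $J$ has its successor in $S$. Every check in $J$ other than $j_1$ has its head in $S$. The head of $j_1$ is not in $S$, because $\ell$ increases strictly along chains. So all $t_j$ cancel except $t_{j_1}$, and
$$t_{j_1}\le q+\sum_{i\in S}\big(\kappa|\lambda_i|+2-2k(i)g\big).\tag{9}$$

*Conclusion.* The right-hand side of (9) is at most $q+Y_{j_1}$. With $K=(\Lambda+2)/(2g)$, it is also at most
$$q+2g\sum_{1\le k<K}q^{k-1}(K-k)\le q+2g\,q^{K-1}\sum_{l\ge0}(l+1)2^{-l}=q+8g\,q^{K-1}.$$
Let $T$ be either $q+\max_jY_j$ or $q+8gq^{K-1}$. Non-heavy checks have $t_j<1$, so $w_{i,j}\ge-T$ on all edges. Then (6) gives $|\tau_{i,j}|\le\kappa|\lambda_i|+qT$.

Now (2) follows from $q^K=e^{\gamma(\Lambda+2)}$, and (3) follows from $\kappa|\lambda_i|\le Y_j+g$ for $j\in\mathcal J_i$.

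### A.3 Proof of Theorem 3

Both parts are standard coordinate-descent estimates (cf. [3, 5, 8]), made uniform by Theorem 2.

(a) Put $\sigma=\sigma(R)$ and $\boldsymbol\delta=\boldsymbol\tau^{k+1}-\boldsymbol\tau^k$. Each clipped update minimizes a $\sigma$-strongly convex function on $[-R,R]$. Hence $G_k-G_{k+1}\ge\sigma\|\boldsymbol\delta\|_2^2/2$.

Let $f_e$ be the value of $\partial F/\partial\tau_e$ just after edge $e$ is updated. Since $\tau_e^*\in[-R,R]$, optimality gives $f_e(\tau^*_e-\tau_e^{k+1})\ge0$.

Off-diagonal entries of the Hessian vanish except for adjacent edges, where they are at most $1/4$ in magnitude. So $\mathbf v\triangleq\nabla F(\boldsymbol\tau^{k+1})-\mathbf f$ satisfies $\|\mathbf v\|_2\le\Delta\|\boldsymbol\delta\|_2/4$.

With $\mathbf z=\boldsymbol\tau^*-\boldsymbol\tau^{k+1}$, strong convexity yields
$$G_{k+1}\le-\langle\mathbf v,\mathbf z\rangle-\frac\sigma2\|\mathbf z\|_2^2\le\frac{\|\mathbf v\|_2^2}{2\sigma}\le\frac{\Delta^2}{16\sigma^2}(G_k-G_{k+1}).$$
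This is the claimed rate, since $\rho=16\sigma^2/\Delta^2$. The distance bound also follows from strong convexity.

(b) Before the update of $e=(i,j)$, let $p=x_i$, $p'=P_j(b_i=1)$ and $v_e=|p-p'|$. The update lowers $F$ by
$$-\max_{\delta}\Big(-\log\big[(1-p+pe^{\delta})(1-p'+p'e^{-\delta})\big]\Big)\cdot(-1)=-\log B^2,$$
where $B=\sqrt{pp'}+\sqrt{(1-p)(1-p')}$. Writing $p=\sin^2\phi$ and $p'=\sin^2\phi'$ shows that
$$-\log B^2\ge1-B^2=\sin^2(\phi-\phi')\ge v_e^2 .$$

The update moves $p$ and $p'$ to a common value between them. It leaves $P_j$ unchanged conditionally on $b_i$. So $x_i$ and all marginals of $P_j$ move by at most $v_e$.

The partial derivative of each edge is zero after its own update. Afterwards it changes by at most $v_{e'}$ for each adjacent edge $e'$. Therefore
$$\|\nabla F(\boldsymbol\tau^{k+1})\|_2^2\le\Delta^2\|\mathbf v\|_2^2\le\Delta^2(G_k-G_{k+1}).$$

By Theorem 2, $F$ is $\sigma_1$-strongly convex on the Euclidean unit ball around $\boldsymbol\tau^*$. Inside this ball, $\|\nabla F\|_2^2\ge2\sigma_1G$. Outside it, $\|\nabla F\|_2\ge\sigma_1$, because the derivative along a ray from $\boldsymbol\tau^*$ is non-decreasing. This proves (b).

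### A.4 Proof of Corollary 4

Given the codeword, the $\lambda_i$ are independent. For every $s$, the moment $E_s=\mathbb E\,e^{s\kappa|\lambda_i|}$ is finite and the same for all $i$.

Take any $s$ with $e^{sg}\ge2\Delta$. At most $\Delta^r$ bits lie at distance $r$ from a check, and $e^{sy_+}\le1+e^{sy}$. Hence
$$\mathbb E\,e^{sY_j}\le\exp\Big(e^{2s}E_s\sum_{r\ge1}\Delta^re^{-sgr}\Big)\le\exp(e^{2s}E_s).$$
There are at most $(q+1)n$ checks, and $s$ may be arbitrarily large. By Markov's inequality, the right-hand side of (3) is therefore at most $R$ with probability at least $1-n^{-A}$, for large $n$.

On this event, $G_0\le nR/2$ and $\rho=\Omega(n^{-4\eta/5})$. Theorem 3(a) completes the proof.

### A.5 Proof of Theorem 5

Constants written as $C$ or $O(1)$ depend only on $d$ and $q$. For convenience we allow checks of odd parity, and we remove them at the end.

*The primal problem.* Let $\Psi_j(\mathbf x)$ be the least negative entropy of a pmf on $\mathcal B_j$ whose mean is the restriction of $\mathbf x$ to $\mathcal I_j$. We use standard facts about exponential families [16, Sec. 3]. In the interior of $\operatorname{conv}(\mathcal B_j)$, the function $\Psi_j$ is smooth. Its gradient is $-\boldsymbol\tau_j$, where $\boldsymbol\tau_j$ is the parameter for which $P_j$ has the given mean. Its Hessian is $\Sigma_j^{-1}$, where $\Sigma_j$ is the covariance of $P_j$.

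By (1), $\mathbf x^*$ is the unique stationary point of the strictly convex function
$$\Phi(\mathbf x)=\sum_i\big(\kappa\lambda_ix_i+x_i\log x_i+(1-x_i)\log(1-x_i)\big)+\sum_j\Psi_j(\mathbf x).$$
For distinct words $\mathbf b,\mathbf b'$ and any vector $\boldsymbol\delta$, the Cauchy–Schwarz inequality gives
$$(\mathbf b-\mathbf b')^{\mathsf T}\Sigma_j^{-1}(\mathbf b-\mathbf b')\le\frac1{P_j(\mathbf b)}+\frac1{P_j(\mathbf b')},\qquad \boldsymbol\delta^{\mathsf T}\Sigma_j^{-1}\boldsymbol\delta\ge\frac{(\sum_l\delta_l)^2}{\operatorname{Var}(\sum_lb_l)} .\tag{10}$$

*One odd check.* Let an odd check have parameters $\tau_l=\mu-\log p_l$, where $\mu\ge1$ and $(p_l)$ is a positive probability vector. Write $\mathbf e_l$ for the unit words.

For positive numbers with sum $y$, the elementary symmetric polynomials of odd degree add up to a value in $[y,\sinh y]$. Those of even degree add up to a value in $[1,\cosh y]$. Consequently,
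$$\frac{P(\mathbf e_l)}{p_l},\ \ \frac{P(b_l=1)}{p_l},\ \ \frac{P(b_l=0)}{1-p_l}\ \in\ \big[\exp(-\tfrac12e^{-2\mu}),\ \exp(\tfrac12e^{-2\mu})\big].\tag{11}$$
In particular, the weight differs from 1 with probability at most $e^{-2\mu}$. So $\operatorname{Var}(\sum_lb_l)\le d^2e^{-2\mu}$.

*The code.* Arrange $2r+2$ *ring bits* in a cycle. Between two consecutive ring bits, place $d-1$ *rung bits* and two odd *ladder checks*. Each of these checks contains all $d-1$ rung bits and one of the two ring bits.

To each ring or rung bit attach a tree of depth $K\ge2$, with this bit at level 0. A tree check at level $l$ is even. It contains one upper bit at level $l-1$ and $d-1$ new lower bits at level $l$. The root is the upper bit of one check, and each bit at levels $1,\dots,K-1$ is the upper bit of $q$ checks. All row weights are $d$, and all column weights are at most $q+1$.

*The base point.* Put $\mu_l=q^{K-l}$ for $1\le l\le K$, and $\mu_0=\mu_1/2$. Give the ladder checks $\mu=\mu_0$ and uniform $p$. Let $z_0$ be the resulting marginal.

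Suppose $z_{l-1}$ has been defined. Complementing the upper bit makes a level-$l$ check odd. Give this odd check $\mu=\mu_l$, with $p=1-\pi_l$ on the upper bit and $p=\pi_l/(d-1)$ on each lower bit. By continuity, we can choose $\pi_l\in(0,1)$ so that the uncomplemented upper bit has marginal $z_{l-1}$. Let $z_l$ be the marginal of the lower bits.

By (11), and because the $\mu_l$ with $l\ge1$ are distinct powers of $q$,
$$e^{-1/4}\le d(d-1)^lz_l\le e^{1/4},\qquad \pi_l<\tfrac12,\qquad \pi_l=\Theta\big((d-1)^{-l}\big).$$
Thus the parameter $\tau$ of a level-$l$ check is $-\mu_l+O(1)$ on its upper edge and $\mu_l+lg+O(1)$ on its lower edges. On ladder edges it is $\mu_0+O(1)$.

For a bit at level $l$, define
$$\kappa\lambda_i=\log\frac{1-z_l}{z_l}+\sum_{j\in\mathcal J_i}\tau_{i,j}.$$
All marginals then agree, so this $\boldsymbol\tau$ is optimal. We have $2\mu_0=\mu_1$, $\mu_l=q\mu_{l+1}$ for $1\le l<K$, and $\mu_K=1$. So the large terms cancel, and $|\kappa\lambda_i|\le2Kg+C$.

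Take the largest $K$ with $2Kg+C+1\le\Lambda$. Then $\mu_0\ge2c\,e^{\gamma\Lambda}$ for a suitable $c$, which proves the first claim.

*Reduction to the ring.* Let $v(x)$ be the minimum of the terms of $\Phi$ that belong to one tree, including its root, when the root has value $x$. With $\Psi$ denoting a ladder term, put
$$\psi(x,x')=\tfrac12v(x)+\tfrac12v(x')+\min_{\mathbf s}\Big(\Psi(x,\mathbf s)+\Psi(x',\mathbf s)+\sum_{l=1}^{d-1}v(s_l)\Big).$$
Minimizing $\Phi$ over all bits outside the ring leaves $\sum_k\psi(x_k,x_{k+1})$.

The function $\psi$ is symmetric and does not depend on $r$. By the implicit function theorem it is smooth near $(z_0,z_0)$. Its Hessian there is positive definite, of the form
$$\begin{pmatrix}a&-b\\-b&a\end{pmatrix}.$$
The associated quadratic form is obtained by minimizing the Hessian form of the constituent terms over the eliminated coordinates. We estimate it in two directions.

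First, $v''(z_0)\le e^{CK}$. To see this, raise the root by one unit. In every check whose upper bit is raised, raise one lower bit by one unit. In each such check this direction is a difference of two words, whose probabilities are at least $e^{-CK}$ by (11). The tree has at most $e^{CK}$ nodes, so the bound follows from (10), after enlarging $C$.

For the direction $(1,1)$, lower one rung bit by one unit. In each ladder check the direction is then a difference of unit words. Hence $a-b\le e^{CK}$.

For the direction $(1,-1)$, the coordinate sums of the perturbation in the two ladder checks differ by 2, whatever the rung bits do. One of them is at least 1 in magnitude. So (10) gives $2(a+b)\ge e^{2\mu_0}/d^2$.

Since $\mu_0\ge2^{K-2}$, we have $b>0$ for large $K$. Define $\xi>0$ by $\cosh\xi=a/b$. Then $\tanh^2(\xi/2)=(a-b)/(a+b)$, and for large $K$,
$$2\xi\le e^{-\mu_0/2}\le\exp(-c\,e^{\gamma\Lambda}).$$

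*The perturbation.* Stationarity at ring bit $k$ reads
$$\partial_2\psi(x_{k-1},x_k)+\partial_1\psi(x_k,x_{k+1})=0 .$$
Since $b\ne0$, this equation defines a smooth map $(x_{k-1},x_k)\mapsto(x_k,x_{k+1})$ near the fixed point $(z_0,z_0)$. Its Jacobian there has eigenvalues $e^{\pm\xi}$. In a norm adapted to the eigenvectors, and in a small neighborhood, the map multiplies the distance to the fixed point by at most $e^{2\xi}$. By symmetry, the same map runs the recursion backwards.

Set $x_{-1}=z_0$ and $x_0=z_0+\delta_0e^{-2\xi r}$. Run the recursion in both directions to obtain $x_{-r},\dots,x_r$, and give the last ring bit the value $z_0$. By choosing $\delta_0$ small, independently of $r$, we keep all values as close to $z_0$ as we wish.

Stationarity holds for $|k|<r$. At the other three ring bits, restore it by changing $\kappa\lambda_k$ by at most 1. This defines $\tilde{\boldsymbol\lambda}$. The changed bits are at distance at least $4r$ from ring bit 0, whose optimal value has moved by $\delta_0e^{-2\xi r}$. Decreasing $\delta_0$ further ensures $n\le r/\delta_0$.

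*Removing odd checks.* Complement one bit in each group of rung bits. Then, recursively, complement one lower bit in each tree check whose upper bit is complemented. All checks become even. This only changes signs in $\boldsymbol\lambda$, $\tilde{\boldsymbol\lambda}$ and $\boldsymbol\tau^*$, and it leaves the ring bits unchanged.

### A.6 Proof of Theorem 6

*The code.* There is a *hub* bit 0. All other bits, and their edges, are called *light*. Bits $1,2,3$ are *ports*, and $\{0,1,2,3\}$ is the *central check*.

To each port $p$ attach $N$ *triangles*, where $N$ is a constant chosen below. A triangle consists of two new bits $i,i'$ and the checks
$$c_1=\{0,p,i\},\qquad c_2=\{0,i,i'\},\qquad c_3=\{0,i',p\}.$$
Thus $m=9N+1$.

A sweep first visits the triangles one after another, each in the order
$$(p,c_1),\ (i,c_1),\ (i,c_2),\ (i',c_2),\ (i',c_3),\ (p,c_3).$$
It then visits the three light edges of the central check, and finally the hub edges. The set $U$ will be a small neighborhood of the vector with $\lambda_i=|\mathcal J_i|$ for light bits and $\lambda_0=-(m+\frac14)$.

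*Part (a).* Each check $\{0,i,i'\}$ of weight 3 imposes $x_0\le x_i+x_{i'}$. Add these inequalities with weight 1, except in the first triangle of each port, where $c_1,c_2,c_3$ get weights $\frac32,\frac12,\frac32$. The result is
$$\Big(m+\frac12\Big)x_0\le\sum_{i\ne0}|\mathcal J_i|\,x_i .$$
So every nonzero feasible point has positive cost. The polytope has finitely many vertices, so this remains true for nearby $\boldsymbol\lambda$.

*The first sweep.* Put $t_{i,j}=u'_{i,j}$ on light edges, $t_{0,j}=-u'_{0,j}$, and $S_i=|\lambda_i|-\sum_jt_{i,j}$. As long as all $t_{i,j}\ge0$, rule (5) becomes
$$t_{i,j}\leftarrow\theta(t_{i,j}+S_i)+(1-\theta)\min_{i'\ne i}t_{i',j}.\tag{12}$$

Let $s=1/(8(m+1))$. The *target* is $t=1$ on light edges and $t=1+2s$ on hub edges. For the nominal $\boldsymbol\lambda$, the target has $S_i=0$ at light bits and $S_0=2s$.

Starting from zero, we can set each variable to its target in one sweep. Indeed, the first endpoint in (12) is always at least the target value, and the second is at most 1. The outcome of (5) is continuous in $\boldsymbol\lambda$ and the $\theta$'s. So any given neighborhood of the target is reached with probability bounded below, uniformly over a sufficiently small $U$. Call this sweep number 0.

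*The reduced process.* From then on, consider the process on the light edges in which the hub is omitted from the minimum in (12). We show that it converges geometrically.

In a triangle, put
$$y_0=S_p,\quad y_1=t_{p,c_1}-t_{i,c_1},\quad y_2=-S_i,\quad y_3=t_{i',c_2}-t_{i,c_2},\quad y_4=S_{i'},\quad y_5=t_{i',c_3}-t_{p,c_3}.$$
The six updates act in turn on the pairs
$$(y_0,y_1),\ (y_1,y_2),\ (y_2,y_3),\ (y_3,y_4),\ (y_4,y_5),\ (-y_5,y_0).$$
Each splits the sum of its pair in a uniformly random proportion. So a pass through the triangle is a random linear map that does not increase the $\ell_1$ norm.

For the unit inputs at $y_0$ and $y_1$, the last pair almost surely has entries of opposite signs. Hence the expected $\ell_1$ norm of the output is less than 1. For the other unit inputs, the output almost surely has $y_0\neq0$.

Therefore, for some $\alpha<1$ close to 1, the norm $\alpha|y_0|+\sum_{l=1}^5|y_l|$ contracts strictly in expectation on every unit input. By linearity, there is a $\nu<1$ such that it contracts in expectation by the factor $\nu^2$ on all inputs.

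Fix a port and the state at the start of a sweep. Let $a_r$ be the expectation of $\alpha|S_p|$ after its $r$-th triangle, with $a_0$ the initial value. Let $b_r$ be the value of $\sum_{l\ge1}|y_l|$ in that triangle before the pass, and $b'_r$ its expectation afterwards. Then $a_r+b_r'\le\nu^2(a_{r-1}+b_r)$. Multiplying by $\nu^{-r}$ and summing gives
$$\nu^{-N}a_N+\sum_r\nu^{-r}b_r'\le\nu\Big(a_0+\sum_r\nu^{-r}b_r\Big).\tag{13}$$

Now consider the central check. Let $W$ be the difference between the largest and smallest of its three light variables. Let $X=\sum_p|S_p|$ just before its updates.

If $X=0$, the variables stay within their initial range. If moreover all three $\theta$'s are 0, they end up equal. If all three are at most $1/12$, they end within $W/4$ of a common value. So $\mathbb EW'\le(1-c_0)W$, where $c_0=12^{-3}/2$ and primes denote new values.

For fixed $S_p$, the updates are nonexpansive in the maximum norm. Hence a nonzero $X$ shifts each variable by at most $X$. In general, therefore,
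$$\mathbb EW'\le(1-c_0)W+2X,\qquad \sum_p|S_p'|\le3W+7X .\tag{14}$$

Put $C_0=6/c_0$, and fix $N$ so that $\alpha\nu^{-N}\ge2C_0+7$. At the start of a sweep, define
$$V=C_0W+\sum_{\text{ports}}\Big(a_0+\sum_r\nu^{-r}b_r\Big).$$
By (13) and (14), each sweep multiplies $V$ in expectation by at most $\nu_1\triangleq\max(\nu,1-c_0/2)<1$.

The total movement of the light variables in one sweep is at most a constant times $V$. Let $\omega_k$ be their total movement in sweeps $k,k+1,\dots$, and let $V_1$ be the value of $V$ after sweep 0. Then
$$\mathbb E\,\omega_k\le C\nu_1^kV_1 .$$
Almost surely, $V$ tends to zero and the light variables of each check $j$ converge to a common limit $\bar t_j$. During sweep $k$ they are within $\omega_k$ of this limit.

*A good event.* Put $\eta_k=1/(8mk^2)$. Consider the event that, for every $k\ge1$,

- all hub updates in sweep $k$ have $\theta\in[\eta_k,1-\eta_k]$, and
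- $\omega_k\le\eta_k^ms/4$.

The first condition fails for some $k$ with probability at most $\sum_k2m\eta_k<1/2$. By Markov's inequality, the second fails for some $k$ with probability at most a constant times $V_1$.

Choose the neighborhood of the target and the set $U$ so small that this last probability is below $1/4$. Choose them also so that, on the good event, the following hold:

- all light variables stay within $s/2$ of 1;
- $|\lambda_0|\ge m(1+s/2)+\frac18$;
- after sweep 0 we have $S_0>0$ and $B_j\ge s$ for all $j$, where $B_j\triangleq t_{0,j}-\bar t_j$.

The good event then has conditional probability at least $1/4$.

*The hub does not interfere.* We show by induction that, on the good event, $S_0>0$ and $B_j\ge\omega_k$ for all $j$ throughout sweep $k$. As long as this holds, each hub variable is at least as large as the light variables of its check. So the true process agrees with the reduced one.

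By (12), a hub update acts as
$$B_j\leftarrow\theta(B_j+S_0)+(1-\theta)\zeta,\qquad S_0\leftarrow(1-\theta)(S_0+B_j-\zeta),$$
with $|\zeta|\le\omega_k$. Since $B_j\ge\zeta$, the quantity $S_0$ stays positive.

We claim that $B_j+S_0\ge\eta_k^{m-1}s/2$ just before this update. For $k=1$ this holds because $B_j\ge s$. For $k\ge2$, go back $m-1$ hub updates. At that time,
$$S_0+\sum_{j'}B_{j'}=|\lambda_0|-\sum_{j'}\bar t_{j'}\ge\tfrac18=(m+1)s,$$
so one of these $m+1$ terms was at least $s$.

If that term was $B_j$, it has not changed since. Otherwise, note that each of the intervening updates leaves $S_0$ at least $\eta_k$ times its previous value. The update of $j'$ also leaves $S_0\ge\eta_k(B_{j'}-s/2)$. In either case $S_0\ge\eta_k^{m-1}s/2$ at the end, which proves the claim.

The new value of $B_j$ is thus at least $\eta_k^ms/2-\omega_k\ge\omega_k$. Since $\omega_k$ is non-increasing in $k$, the induction is complete.

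*Part (b).* On the good event, $\lambda_0-\sum_ju'_{0,j}=-S_0<0$ at all times after sweep 0. So the hub is always declared to be 1.

In each check, consider the word supported on the hub and one light bit. It shows that the objective of **DLPD2** is at most
$$-S_0+\sum_j\big(-t_{0,j}+1+\tfrac s2\big)=-|\lambda_0|+m\big(1+\tfrac s2\big)\le-\tfrac18 .$$
The objective never decreases, so this bound also holds during sweep 0. This proves (b).
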